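# Reversing the Efficiency Gap between Jackknife+ and Full Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackknife+ is usually regarded as a cheaper but slightly less efficient substitute for full conformal prediction. For least squares and (kernel) ridge regression, we show that the order is the opposite. Averaged over confidence levels, and in finite samples, Jackknife+ is at least as short as full conformal prediction in three senses: in geometric mean radius with no model for the responses, in mean squared radius under Gauss–Markov conditions, and in expected length under Gaussian noise. At a fixed level $1-\alpha$ there is a threshold $\alpha^*\in(0.01,0.05]$. In the Gaussian model, Jackknife+ is asymptotically no longer than ordinary full conformal prediction, for every design with leverages bounded away from one, if and only if $\alpha\ge\alpha^*$. At the 90% and 95% levels it is strictly shorter, with the same limiting coverage, unless the leverages are asymptotically constant.

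## 1 Introduction

Full conformal prediction (FCP) turns any symmetric regression method into a prediction set with finite-sample coverage (Vovk et al., 2005). Jackknife+ and Jackknife-minmax (Barber et al., 2021) replace its search over candidate responses by $n$ leave-one-out fits, and Cong and Liu (2026) reduce these to a single fit by a Newton step. Cong and Liu present the two jackknife methods as giving up a little efficiency for speed. They ask whether the resulting intervals are longer, and obtain asymptotic equivalence when the covariates have i.i.d. coordinates.

In such designs all observations have nearly the same leverage. We drop this restriction and ask the opposite question: *is full conformal prediction ever the shorter of the two?* We study quadratic objectives, for which the Newton step is exact and the accelerated intervals equal the original ones.

Leverage is what separates the methods. If the prediction error at the test point has standard deviation $\sigma s$, the oracle width is proportional to $s$. To first order, the width of Jackknife+ does not depend on $s$, while that of FCP is proportional to $s^2$. The two methods miss the oracle in opposite directions, and we determine which error costs more.

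**Contribution.**

- We prove exact finite-sample inequalities between Jackknife+ and FCP, averaged over levels, in any dimension (Theorems 1 and 2). They cover ordinary, studentized and deleted residuals.
- At a fixed level, we show that Jackknife+ is asymptotically no longer than ordinary FCP for all designs exactly when $\alpha\ge\alpha^*$. We also find the sharp order and constant of its worst-case loss as $\alpha\to0$ (Theorems 3 and 4).
- For elliptical designs, the conclusion extends to under-regularized ridge regression and to Jackknife-minmax, which has the same finite-sample guarantee as FCP (Theorem 5).

**Related work.** The explicit form of FCP for ridge regression is due to Nouretdinov et al. (2001); see Vovk et al. (2005) for the three kinds of residuals. Burnaev and Vovk (2014) proved its efficiency in the Gaussian model with fixed dimension. Their formulas contain the factors $s^2$ and $s$, both of which tend to one in that regime.

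For stable algorithms, Lei et al. (2018) compare FCP with oracle intervals, and Steinberger and Leeb (2023) prove validity of the jackknife. Amann (2025) shows that FCP with deleted residuals is then asymptotically equivalent to Jackknife+. Gibbs and Candès (2025) find the limiting law of the FCP residuals for high-dimensional elliptical designs and use it to study coverage. Fadnavis (2026) weights split conformal scores by leverage.

We know of no earlier result that orders Jackknife+ and FCP by length. Lemma 1 restates classical formulas, and Theorem 3 extends known limits to arbitrary designs. The new results are the inequalities.

**Notations.** There are $N=n+1$ observations $(x_i,y_i)$, with design matrix $X\in\mathbb R^{N\times p}$ and response vector $\mathbf y$. A fit minimizes $\sum_i(y_i-x_i^\top\theta)^2+\lambda\|\theta\|^2$, where $\lambda\ge0$. The fits omitting $j$ and $\{i,j\}$ are $\hat\theta_{/j}$ and $\hat\theta_{/ij}$. Put

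$$M=I-X(X^\top X+\lambda I)^{-1}X^\top,\qquad e=M\mathbf y,\qquad s_i=M_{ii}^{-1/2},\qquad \rho_{ij}=s_is_jM_{ij}.$$

Thus $0\preceq M\preceq I$, and observation $i$ has leverage $1-s_i^{-2}$. When $j$ is the test point, the prediction is $\mu_j=x_j^\top\hat\theta_{/j}$, and the leave-one-out residuals are $r_{ij}=y_i-x_i^\top\hat\theta_{/ij}$ for $i\ne j$.

Except in Theorem 5, the design is fixed. The test index $J$ is uniform on $\{1,\dots,N\}$ and independent of the data. For exchangeable data this does not change the law of any interval, so our results can be averaged over random designs. We write $|C|$ for Lebesgue measure, $\bar F(x)=\mathbb P(|Z|>x)$ with $Z$ standard normal, and $f=-\bar F'$.

## 2 Preliminaries

### 2.1 Full conformal prediction

Let $K=\lfloor\alpha N\rfloor\in\{1,\dots,n\}$. Let $e(t)$ be the residual vector after $y_j$ is replaced by $\mu_j+t$. Given positive weights $w_1,\dots,w_N$ that depend only on $X$, the FCP set is

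$$C^w=\bigl\{\mu_j+t:\ w_i|e_i(t)|\ge w_j|e_j(t)|\text{ for at least }K\text{ indices }i\ne j\bigr\}.$$

We write $C^{(\gamma)}$ when $w_i=s_i^\gamma$. The choices $\gamma=0,1,2$ give ordinary, studentized and deleted residuals. The version considered by Cong and Liu is $C^{(0)}$.

### 2.2 Jackknife+

The interval $C^{+}$ runs from the $K$-th smallest of the numbers $x_j^\top\hat\theta_{/ij}-|r_{ij}|$ to the $K$-th largest of $x_j^\top\hat\theta_{/ij}+|r_{ij}|$. The Jackknife-minmax interval $C^{\rm mm}$ extends the range of the predictions $x_j^\top\hat\theta_{/ij}$ on each side by the $K$-th largest $|r_{ij}|$.

We also consider a shortcut that replaces all leverages by their mean, as in generalized cross-validation (Golub et al., 1979). The interval $C^{\rm gcv}$ is centered at $\mu_j$. Its radius is the $K$-th largest absolute training residual divided by $1-\operatorname{tr}(H)/n$, where $H$ is the hat matrix of the training sample.

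### 2.3 Assumptions

The first assumption makes the intervals well defined and holds throughout.

**Assumption 1.** Either $\lambda>0$, or every set of $n-1$ rows of $X$ has rank $p$.

**Assumption 2.** $|M_{ij}|<M_{jj}$ for all $i\ne j$.

**Remark 1.** Since $M^2\preceq M$, this holds whenever all leverages are below $1/2$. If it fails, Lemma 1 shows that $C^{(0)}$ and $C^{(2)}$ each contain a half-line for $K=1$ and some test index. Their lengths averaged over levels are then infinite.

**Assumption 3.** (a) $\mathbf y=X\theta^*+\varepsilon$, where $\varepsilon$ has mean zero and covariance $\sigma^2I$, with $\sigma>0$. If $\lambda=0$, then $\theta^*$ is arbitrary. If $\lambda>0$, then $\theta^*$ is uncorrelated with $\varepsilon$ and has mean zero and covariance $(\sigma^2/\lambda)I$.
(b) Part (a) holds and $\mathbf y$ is Gaussian.

**Remark 2.** Part (b) is the model of Burnaev and Vovk (2014). Taking $X$ to be a square root of a kernel matrix gives Gaussian process regression.

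**Assumption 4.** $\max_i s_i^2\le B$ for a constant $B$.

**Remark 3.** For $\lambda>0$ this holds with $B=1+\max_i\|x_i\|^2/\lambda$.

## 3 Main results

### 3.1 Finite-sample guarantees

In this subsection $K$ is uniform on $\{1,\dots,n\}$ and independent of everything else. For lengths, this averaging corresponds to the sum-of-p-values criterion of Vovk et al. (2016). The *radii* of a set $C$ are $u=\sup C-\mu_j$ and $l=\mu_j-\inf C$.

**Lemma 1.** Fix $i\neq j$ and write $r=r_{ij}$, $\rho=\rho_{ij}$, $k=s_j/s_i$ and $\omega=kw_i/w_j$. Then $|\rho|<1$ and

$$x_j^\top\hat\theta_{/ij}=\mu_j+\rho kr,\qquad e_j(t)=M_{jj}t,\qquad e_i(t)=M_{ii}(1-\rho^2)r+M_{ij}t.\tag{1}$$

If $|\rho|\omega\ge1$, the set $\{\mu_j+t:w_i|e_i(t)|\ge w_j|e_j(t)|\}$ contains a half-line. Otherwise it is an interval containing $\mu_j$, with radii

$$\frac{k\omega(1-\rho^2)|r|}{1\pm\rho\omega}.\tag{2}$$

**Theorem 1.** Let Assumption 2 hold, and let $\mathbf y$ be any fixed vector with all $r_{ij}\neq0$. For every choice of weights,

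$$\mathbb E\log\bigl(u(C^+)\,l(C^+)\bigr)\le\mathbb E\log\bigl(u(C^w)\,l(C^w)\bigr).$$

For $a\in\{1,2\}$ let $\mathcal R_a(C)=\mathbb E[u^a+l^a]$. For intervals, $\mathcal R_1$ is the expected length.

**Theorem 2.** Under Assumptions 2 and 3(a),

$$\mathcal R_2(C^+)=\mathcal R_2(C^{(1)})\le\mathcal R_2(C^{(2)})\le\mathcal R_2(C^{(0)}).$$

Under Assumptions 2 and 3(b), the same relations hold for $\mathcal R_1$. In both cases the last inequality is strict unless all leverages are equal.

**Remark 4.** These comparisons are at equal average coverage. Under Assumption 2, each method covers $y_j$ exactly when $j$ has the smaller score in at least $K$ pairwise comparisons. Without ties, summing over $j$ and $K$ counts each pair once, so every method has average coverage $1/2$. This is the tournament count of Barber et al. (2021); see also Gasparin (2026).

**Remark 5.** Theorem 2 needs some model. For orthogonal covariates, the radii contributed by $i$ are $|y_i|$ for Jackknife+ and $|y_i|s_j^2/s_i^2$ for $C^{(0)}$. So $C^{(0)}$ is shorter on average if the only large response is at the point of highest leverage.

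### 3.2 Guarantees at a fixed level

Now fix $\alpha\in(0,1)$. For a random variable $S$ bounded away from $0$ and $\infty$, define $Q(S)=Q_\alpha(S)$ by

$$\mathbb E\,\bar F\bigl(Q(S)/S\bigr)=\alpha .$$

This is the $1-\alpha$ quantile of $S|Z|$, with $Z$ independent of $S$.

**Theorem 3.** Let Assumptions 3(b) and 4 hold, and put $S=s_J$. As $n\to\infty$, uniformly over designs and dimensions,

$$\mathbb E|C^+|=2\sigma Q(S)+o(1),\qquad \mathbb E|C^{\rm gcv}|=\frac{2\sigma Q(1/S)}{\mathbb ES^{-2}}+o(1),$$

$$\mathbb E|C^{(\gamma)}|=2\sigma\,Q(S^{\gamma-1})\,\mathbb ES^{2-\gamma}+o(1),\qquad\gamma\in\{0,1,2\}.$$

The coverage of $C^+$ is $1-\alpha+o(1)$. That of $C^{\rm gcv}$ is $\mathbb P\bigl(S|Z|\le Q(1/S)/\mathbb ES^{-2}\bigr)+o(1)$.

The worst-case ratio of Jackknife+ to ordinary FCP is therefore governed by

$$\Gamma(\alpha)=\sup_S\frac{Q(S)}{Q(1/S)\,\mathbb ES^2},\tag{3}$$

where $S$ ranges over random variables bounded away from $0$ and $\infty$. The ratio does not change when $S$ is rescaled, and it equals one for constant $S$. To bound it we use the following inequality.

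**Lemma 2.** If $0<q\le\sqrt{20/3}$ and $s>0$, then

$$\bar F(q/s)-\bar F(qs)\le qf(q)\,(s^2-1),$$

with equality only at $s=1$.

**Theorem 4.** There is $\alpha^*\in(0.01,0.05]$ such that $\Gamma(\alpha)=1$ for $\alpha\ge\alpha^*$ and $\Gamma(\alpha)>1$ for $\alpha<\alpha^*$. For $\alpha\ge0.05$, only constant $S$ attains the supremum. As $\alpha\to0$,

$$\Gamma(\alpha)\sim\sqrt{\frac{c_*}{8\alpha\log(1/\alpha)}},\qquad c_*=\max_{x>0}x^2\bar F(x)=0.3314\ldots$$

Applying Theorem 4 to $S$ and to $1/S$, and then Theorem 3, gives the following.

**Corollary 1.** Under Assumptions 3(b) and 4, for every $\alpha\ge\alpha^*$,

$$\mathbb E|C^{\rm gcv}|-o(1)\le\mathbb E|C^+|\le\mathbb E|C^{(0)}|+o(1).$$

If $\alpha\ge0.05$ and $s_J$ converges in law to a nonconstant limit, then both gaps have positive limits, and the limiting coverage of $C^{\rm gcv}$ is below $1-\alpha$.

The last theorem concerns i.i.d. covariates in the proportional regime. Expectations now include the design.

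**Theorem 5.** Let $x_i=\xi_i\Sigma^{1/2}v_i$ be i.i.d. Here $\|\Sigma\|\le1$, the vector $v_i$ is uniform on the unit sphere, and $\xi_i$ is independent of $v_i$ with a fixed law of bounded support. Let $n/p\to\delta_0\in(0,\infty)$. Let $\mathbf y=X\theta^*+\varepsilon$, where $X$, $\theta^*\sim\mathcal N(0,\tau^2I)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ are independent. Fix $0<\lambda\le\sigma^2/\tau^2$.

(a) $\mathbb E|C^{\rm mm}|=\mathbb E|C^+|+o(1)$.

(b) If $\alpha\ge\alpha^*$, then $\mathbb E|C^+|\le\mathbb E|C^{(0)}|+o(1)$.

(c) For every bounded random variable $S\ge1$, there is such a model in which the expected lengths converge to the expressions of Theorem 3 evaluated at $S$.

By (c), $\Gamma(\alpha)$ remains the exact worst case when the covariates must be i.i.d.

## 4 Numerical illustration

Let $S$ equal $1$ or $b$ with equal probability. Then $1/S$ has the law of $S/b$. At every level, ordinary FCP is therefore longer than Jackknife+ by the factor $(1+b^2)/(2b)$, which is unbounded in $b$. Table 1 evaluates the limits in Theorem 3; it is not a simulation.

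*Table 1. Limiting lengths for $\alpha=0.1$ and $\sigma=1$. All methods except GCV have limiting coverage 0.90.*

| Leverages | Jackknife+ | Ordinary FCP | Studentized FCP | GCV | GCV coverage |
|---|---|---|---|---|---|
| 0 and 1/2 | 4.02 | 4.26 | 3.97 | 3.79 | 0.88 |
| 0 and 3/4 | 5.23 | 6.54 | 4.93 | 4.18 | 0.83 |
| 0 and 8/9 | 7.69 | 12.82 | 6.58 | 4.61 | 0.77 |

## 5 Discussion

The results bear on both questions raised by Cong and Liu (2026).

**Q1: Does replacing FCP by a jackknife method lengthen the interval?** In the Gaussian model at the usual levels it does not, and with unequal leverages it shortens the interval. Designs with concentrated leverages, such as theirs, are the equality case. At 99% and above, either method can be shorter.

**Q2: Can high-dimensional limit theory save further computation?** For designs with i.i.d. coordinates, that theory replaces the individual leverages by one scalar, which leads to $C^{\rm gcv}$. Corollary 1 shows that the error of this shortcut has a fixed sign. For $\alpha\ge0.05$, every nonconstant limiting leverage distribution causes undercoverage.

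The results have three limitations. We locate $\alpha^*$ in $(0.01,0.05]$ but do not compute it. The fixed-level ordering concerns ordinary residuals: studentized FCP ties with Jackknife+ on average over levels, but it can be shorter at a given level, as Table 1 shows. Finally, we do not treat non-quadratic objectives, or non-Gaussian noise at a fixed level.

# Appendix

## Organization

| Section | Purpose |
|---|---|
| S.1 | Existing results |
| S.2 | Proof of Lemma 1 |
| S.3 | Proof of Theorems 1 and 2 |
| S.4 | Proof of Theorem 3 |
| S.5 | Proof of Lemma 2 and Theorem 4 |
| S.6 | Proof of Theorem 5 |

By scaling, we take $\sigma=1$ throughout.

## S.1 Existing results

**Deletion formulas** (Cook and Weisberg, 1982). Let $A$ contain one or two indices. Let $r_A$ be the vector of residuals on $A$ of the fit that omits $A$. Then

$$M_{AA}^{-1}=I+X_A(X_{/A}^\top X_{/A}+\lambda I)^{-1}X_A^\top,\qquad M_{AA}\,r_A=e_A.\tag{4}$$

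The first formula is the Woodbury identity. For the second, subtract $r_A$ from the responses in $A$. The full fit then equals the fit omitting $A$, so its residuals $e_A-M_{AA}r_A$ vanish.

**Maximal correlation** (Gebelein, 1941). If $Z_1,Z_2$ are jointly Gaussian with correlation $\rho$, then $|\operatorname{Cov}(g(Z_1),h(Z_2))|\le|\rho|\operatorname{sd}(g(Z_1))\operatorname{sd}(h(Z_2))$ for all square-integrable $g$ and $h$.

**Concentration on the sphere** (Vershynin, 2018, Theorem 5.1.4). If $v$ is uniform on the unit sphere of $\mathbb R^p$ and $g$ is $L$-Lipschitz, then $\mathbb P(|g(v)-\mathbb Eg(v)|>t)\le2e^{-cpt^2/L^2}$ for an absolute constant $c>0$.

## S.2 Proof of Lemma 1

By (4), $M_{AA}$ is positive definite for $A=\{i,j\}$, so $|\rho|<1$.

Replace $y_j$ by $\mu_j+t$. With $A=\{j\}$, (4) gives $e_j(t)=M_{jj}t$. With $A=\{i,j\}$ we have $r_A=(r,t-d)$, where $d=x_j^\top\hat\theta_{/ij}-\mu_j$. Hence

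$$M_{ij}r+M_{jj}(t-d)=M_{jj}t,\qquad M_{ii}r+M_{ij}(t-d)=e_i(t).$$

The first equation gives $d=rM_{ij}/M_{jj}=\rho kr$. Substituting into the second proves (1).

Multiplying $w_i|e_i(t)|\ge w_j|e_j(t)|$ by $s_i^2/w_i$ turns it into

$$\bigl|(1-\rho^2)r+\rho\,t/k\bigr|\ge|t/k|/\omega .$$

If $|\rho|\omega\ge1$, this holds whenever $\rho rt\ge0$. Otherwise the solutions form an interval containing zero, and solving for equality gives (2). ∎

## S.3 Proof of Theorems 1 and 2

Assumption 2 says that $|\rho|k<1$ and $|\rho|/k<1$ for every pair. By (1), the interval $x_j^\top\hat\theta_{/ij}\pm|r|$ then contains $\mu_j$ and has radii

$$|r|(1\pm\rho k).\tag{5}$$

Suppose $n$ intervals contain $\mu_j$. The points covered at least $K$ times form an interval. Its upper radius is the $K$-th largest upper radius, and likewise for the lower radius. As $K$ runs from $1$ to $n$, each of the $2n$ radii appears exactly once.

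This applies to $C^+$, and to $C^w$ when $|\rho|\omega<1$ for all pairs. Averages over $J$ and $K$ thus become averages of (5) or (2) over ordered pairs $(i,j)$. We combine $(i,j)$ with $(j,i)$. The swap preserves $\rho$ and inverts $k$ and $\omega$.

**Theorem 1.** All radii are positive because $r_{ij}\ne0$. If $|\rho|\omega\ge1$ for some pair, the right side is $+\infty$. Otherwise put

$$P(x)=(1-\rho^2x^2)(1-\rho^2x^{-2})=(1-\rho^2)^2-\rho^2(x-1/x)^2\le P(1).$$

The four radii in (5) for the pair have product $r_{ij}^2r_{ji}^2P(k)$. The four radii in (2) have product $r_{ij}^2r_{ji}^2P(1)^2/P(\omega)$. Since $0<P(\omega)\le P(1)$,

$$P(k)\le P(1)\le P(1)^2/P(\omega).$$

Take logarithms and sum over pairs. ∎

**Theorem 2.** Assumption 3(a) gives $\mathbb Ee=0$ and $\mathbb E\,ee^\top=M$. For $\lambda=0$ this holds because $e=M\varepsilon$ and $M^2=M$. For $\lambda>0$ it holds because $\mathbb E\,\mathbf y\mathbf y^\top=I+XX^\top/\lambda=M^{-1}$.

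By (4), $r_A$ then has mean zero and covariance $M_{AA}^{-1}$. Hence

$$\mathbb E|r_{ij}|^a=\nu_a\,s_i^a(1-\rho^2)^{-a/2},$$

with $\nu_2=1$ and, in the Gaussian case, $\nu_1=\sqrt{2/\pi}$.

Write $(1-x)^{-a}+(1+x)^{-a}=\sum_{m\ge0}b_mx^{2m}$, where every $b_m$ is positive. For $C^{(\gamma)}$ we have $\omega=k^{1-\gamma}$, so $|\rho|\omega<1$. By (2), the expected sum of the $a$-th powers of the four radii is

$$\nu_a(1-\rho^2)^{a/2}\sum_{m\ge0}b_m\rho^{2m}\bigl(s_j^a\omega^{a+2m}+s_i^a\omega^{-a-2m}\bigr).\tag{6}$$

The last factor equals

$$2(s_is_j)^{a/2}\cosh\Bigl(\bigl[\tfrac a2+(1-\gamma)(a+2m)\bigr]\log k\Bigr).$$

For $\gamma=1,2,0$, the square bracket has absolute value $a/2$, $a/2+2m$ and $3a/2+2m$, respectively. This proves both inequalities term by term. The term $m=0$ makes the last one strict when $k\ne1$.

For $\gamma=1$, expression (6) equals

$$\nu_a(1-\rho^2)^{-a/2}(s_i^a+s_j^a)\bigl[(1+\rho)^a+(1-\rho)^a\bigr].$$

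By (5), the corresponding quantity for Jackknife+ is

$$\nu_a(1-\rho^2)^{-a/2}\sum_{\pm}\bigl[(s_i\pm\rho s_j)^a+(s_j\pm\rho s_i)^a\bigr].$$

After removing the common prefactor, both equal $2(s_i+s_j)$ for $a=1$, and both equal $2(1+\rho^2)(s_i^2+s_j^2)$ for $a=2$. ∎

## S.4 Proof of Theorem 3

We prove a more general statement for use in S.6. Put $t_i=y_i-\mu_i=s_i^2e_i$. Suppose that Assumption 4 holds, that $e$ is centered Gaussian with $\operatorname{Cov}(e)\preceq M$, and that $V_i^2=\operatorname{Var}(t_i)\ge1$. Then $1\le V_i\le s_i$. With $S=s_J$ and $V=V_J$, we show that

$$\mathbb E|C^+|=2Q(V)+o(1),\qquad\mathbb E|C^{(\gamma)}|=2Q(VS^{\gamma-2})\,\mathbb ES^{2-\gamma}+o(1).\tag{7}$$

Under Assumption 3(b), $V=S$. Constants $c_1,c_2,\dots$ and all error bounds depend only on $\alpha$ and $B$. We write $o_{L^1}(1)$ for a term that tends to zero in mean.

**Step 1: empirical quantiles.** We have $\operatorname{Var}(e_i)\ge B^{-2}$ and $\|\operatorname{Cov}(e)\|\le1$. Therefore $\sum_i\operatorname{corr}(e_i,e_j)^2\le B^4$ for each $j$. By Gebelein's inequality and Cauchy–Schwarz, the proportion of indices with $s_i^\gamma|e_i|>x$ has variance at most $B^2/\sqrt N$.

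The mean of this proportion is $\mathbb E\bar F\bigl(x/(VS^{\gamma-2})\bigr)$. Since $VS^{\gamma-2}\in[1/B,B]$, the mean crosses $\alpha$ in a fixed compact subset of $(0,\infty)$. Its slope is uniformly bounded away from zero on compact sets.

Let $m=\lceil B\sqrt N\rceil$. Let $W^-_\gamma$ and $W^+_\gamma$ be the $(K+m)$-th and $(K-m)$-th largest of the $N$ numbers $s_i^\gamma|e_i|$. Chebyshev's inequality shows that $W_\gamma^\pm-Q(VS^{\gamma-2})\to0$ in probability. Moreover, $(W_\gamma^\pm)^2\le B^2\|e\|^2/(K-m)$, which has bounded mean. Hence

$$W^\pm_\gamma=Q(VS^{\gamma-2})+o_{L^1}(1).\tag{8}$$

**Step 2: most pairs interact weakly.** Since $M^2\preceq M$,

$$\sum_i\rho_{ij}^2\le Bs_j^2(M^2)_{jj}\le B.$$

Fix the test index $j$, and call $i$ *good* if $|\rho_{ij}|\le N^{-1/4}$. At most $m$ indices, including $j$, are not good. Counting indices gives the following fact.

> (∗) If numbers $a_i$, $i\neq j$, satisfy $\bigl|a_i-s_i^\gamma|e_i|\bigr|\le\eta$ for all good $i$, then their $K$-th largest lies in $[W^-_\gamma-\eta,\ W_\gamma^++\eta]$.

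Let $\zeta=\max_i|e_i|$, so that $\mathbb E\zeta=O(\sqrt{\log N})$. Put $\eta=c_1\zeta N^{-1/4}$ with $c_1$ sufficiently large. Then $\eta=o_{L^1}(1)$.

**Step 3: Jackknife+.** Inverting (4) gives

$$r_{ij}=\frac{s_i^2e_i-\rho_{ij}s_is_je_j}{1-\rho_{ij}^2}.$$

Together with (1), this shows that every good $i$ satisfies

$$|r_{ij}-s_i^2e_i|+|x_j^\top\hat\theta_{/ij}-\mu_j|\le\eta.$$

By (∗) and (8) with $\gamma=2$, the endpoints of $C^+$ are $\mu_j\pm Q(V)+o_{L^1}(1)$. Likewise, the $K$-th largest $|r_{ij}|$ is $Q(V)+o_{L^1}(1)$.

The error $t_J$ has the law of $VZ$, whose density is uniformly bounded. So the coverage is $1-\alpha+o(1)$.

**Step 4: FCP.** By (1), $e_i(t)=e_i+M_{ij}(t-t_j)$. For good $i$, the score $s_i^\gamma|e_i(t)|$ therefore differs from $s_i^\gamma|e_i|$ by at most $\eta+BN^{-1/4}|t|$. The test score is $s_j^{\gamma-2}|t|$, and $s_j^{\gamma-2}\ge1/B$. For large $N$, (∗) gives, simultaneously for all $t\in\mathbb R$,

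$$|t|\le\frac{W_\gamma^--\eta}{s_j^{\gamma-2}+BN^{-1/4}}\ \Longrightarrow\ \mu_j+t\in C^{(\gamma)}\ \Longrightarrow\ |t|\le\frac{W_\gamma^++\eta}{s_j^{\gamma-2}-BN^{-1/4}}.$$

Both bounds equal $s_j^{2-\gamma}Q(VS^{\gamma-2})+o_{L^1}(1)$. Averaging over $j$ completes the proof of (7).

**Step 5: the shortcut.** The training residuals are the $e_i(0)$. By (∗) and (8), their $K$-th largest absolute value is $Q(VS^{-2})+o_{L^1}(1)$. Differentiating $e_i(0)$ in $y_i$ and using (1) gives $1-H_{ii}=M_{ii}(1-\rho_{ij}^2)$. Hence

$$1-\operatorname{tr}(H)/n=\mathbb ES^{-2}+O(1/N).$$

This gives the radius of $C^{\rm gcv}$, and its coverage follows as in Step 3. ∎

## S.5 Proof of Lemma 2 and Theorem 4

### Proof of Lemma 2

Let

$$D(s)=s^2-1-\frac{\bar F(q/s)-\bar F(qs)}{qf(q)},$$

so that $D(1)=0$. Put $a=q^2/2\le10/3$ and $x=s^{-2}$. Then $D'(s)=s\,(2-g_1(x)-g_2(x))$, where

$$g_1(x)=x^{3/2}e^{a(1-x)},\qquad g_2(x)=x^{1/2}e^{a(1-1/x)}.$$

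It suffices to show that $g_1+g_2>2$ for $x>1$ and that $g_1+g_2<2$ for $x<1$.

*Case $x>1$.* Apply the weighted arithmetic–geometric mean inequality with weights $1/(1+x)$ and $x/(1+x)$. The exponentials cancel, and

$$g_1+g_2\ge\bigl((1+x)g_1\bigr)^{\frac1{1+x}}\Bigl(\frac{1+x}{x}g_2\Bigr)^{\frac x{1+x}}=(1+x)\,x^{\frac{3-x}{2(1+x)}}>(1+x)x^{-1/2}>2.$$

*Case $x<1$.* The sum is convex in $a$ and is below $2$ at $a=0$. So we may take $a=10/3$. The function $g_2$ is increasing. The function $g_1$ increases up to $x=0.45$ and then decreases. This gives the following bounds.

| Range of $x$ | Bound on $g_1$ | Bound on $g_2$ | Sum |
|---|---|---|---|
| $(0,0.62]$ | $g_1(0.45)<1.889$ | $g_2(0.62)<0.103$ | $<1.992$ |
| $[0.62,0.73]$ | $g_1(0.62)<1.733$ | $g_2(0.73)<0.250$ | $<1.983$ |
| $[0.73,0.82]$ | $g_1(0.73)<1.535$ | $g_2(0.82)<0.436$ | $<1.971$ |

On $[0.82,1]$ both functions are convex, because

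$$\frac{g_1''}{g_1}=\frac{(ax-3/2)^2-3/2}{x^2}>0,\qquad\frac{g_2''}{g_2}=\frac{a^2-ax-x^2/4}{x^4}>0.$$

Their sum is below $2$ at $0.82$ and equals $2$ at $1$. It is therefore below $2$ on $[0.82,1)$. ∎

### Proof of Theorem 4

The function $xf(x)/\bar F(x)$ increases from $0$ to $\infty$. Hence $x^2\bar F(x)$ increases up to the root $x_*=1.19\ldots$ of $xf(x)=2\bar F(x)$, and then decreases. Its maximum satisfies $0.33<c_*<1/3$, and $\bar F(x_*)>0.23$.

Let $z$ solve $\bar F(z)=\alpha$. At $\alpha=0.01$ we have $z^2<6.64<20/3$.

**Step 1: $\alpha\ge0.05$.** Rescale $S$ so that $Q(S)=Q(1/S)=q$. The ratio in (3) becomes $1/\mathbb ES^2$, and

$$\mathbb E\bar F(q/S)=\mathbb E\bar F(qS)=\alpha.\tag{9}$$

If $q^2\le20/3$, take expectations in Lemma 2. By (9), this gives $\mathbb ES^2\ge1$, with equality only if $S=1$ almost surely. This part holds for every $\alpha$.

If $q^2>20/3$, then

$$\alpha=\mathbb E\bar F(q/S)\le c_*\,\mathbb ES^2/q^2<\mathbb ES^2/20 .$$

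Hence $\mathbb ES^2>20\alpha\ge1$.

**Step 2: $\alpha\le0.01$.** Put $\epsilon=\alpha/\bar F(x_*)<1$. Let $S^2=1+1/\epsilon$ with probability $\epsilon$, and let $S=1$ otherwise. Then $\mathbb ES^2=2$ and $Q(1/S)\le z$. Also $Q(S)\ge x_*/\sqrt\epsilon$, because

$$\mathbb E\bar F\bigl(x_*/(S\sqrt\epsilon)\bigr)\ge\epsilon\bar F(x_*)=\alpha.$$

Therefore

$$\Gamma(\alpha)\ge\frac{x_*}{2z\sqrt\epsilon}=\sqrt{\frac{c_*}{4\alpha z^2}}.\tag{10}$$

For $\alpha\le0.01$, monotonicity gives $\alpha z^2=z^2\bar F(z)<0.0664$. So $\Gamma(\alpha)>1.1$.

**Step 3: the threshold.** Let $\mathcal B=\{\alpha:\Gamma(\alpha)>1\}$. This set is open, because $Q_\alpha(S)$ is continuous in $\alpha$ for each $S$.

Take $\alpha\in\mathcal B$ and $\alpha'\in(0.01,\alpha)$. Choose $S$ and $q$ satisfying (9) with $\mathbb ES^2<1$. Step 1 forces $q^2>20/3$, so $\bar F(q)<0.01$. There is thus $\pi\in(0,1)$ with

$$\pi\alpha+(1-\pi)\bar F(q)=\alpha'.$$

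Let $S'$ have the law of $S$ with probability $\pi$, and equal $1$ otherwise. Then $S'$ satisfies (9) at level $\alpha'$ with the same $q$, and $\mathbb ES'^2<1$. So $\alpha'\in\mathcal B$. With Steps 1 and 2, this gives $\mathcal B=(0,\alpha^*)$ for some $\alpha^*\in(0.01,0.05]$.

**Step 4: $\alpha\to0$.** We show that (10) is asymptotically sharp. All error terms are uniform in $S$.

Rescale so that $Q(1/S)=z$, and write $Q=Q(S)$. For each fixed $b<1$,

$$\mathbb P(S\le b)\le\frac{\mathbb E\bar F(zS)}{\bar F(bz)}=\frac{\bar F(z)}{\bar F(bz)}\to0.$$

Hence $\mathbb E\min(S^2,1)\ge1-o(1)$.

Fix $T>1$. If $Q\le2Tz$, the ratio in (3) is at most $2T+o(1)$, which is negligible compared with (10). If $Q>2Tz$, then

$$\alpha=\mathbb E\bar F(Q/S)\le\bar F(2z)+c_*Q^{-2}\,\mathbb E[S^2\mathbf 1_{S>T}],\qquad\bar F(2z)=o(\alpha).$$

Since $S^2\ge\min(S^2,1)+(1-T^{-2})S^2\mathbf 1_{S>T}$, we obtain

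$$\mathbb ES^2\ge(1-T^{-2}-o(1))\Bigl(1+\frac{\alpha Q^2}{c_*}\Bigr)\ge(1-T^{-2}-o(1))\,2Q\sqrt{\alpha/c_*}.$$

Thus $Q/(z\,\mathbb ES^2)$ is at most $(1-T^{-2}-o(1))^{-1}$ times the right side of (10). Let $\alpha\to0$ and then $T\to\infty$, and use $z^2\sim2\log(1/\alpha)$. ∎

## S.6 Proof of Theorem 5

The covariates are bounded and $\lambda$ is fixed, so Assumption 4 always holds. Put $\kappa=\lambda\tau^2\le1$ and $G=(X^\top X+\lambda I)^{-1}$. Let $G_i$ and $G_{ij}$ be the same matrix with the indicated rows omitted.

Given $X$, the vector $e$ is centered Gaussian with covariance $\kappa M+(1-\kappa)M^2\preceq M$. Moreover, $\hat\theta_{/i}-\theta^*=G_i(X_{/i}^\top\varepsilon_{/i}-\lambda\theta^*)$. Together with (4), this gives

$$s_i^2=1+x_i^\top G_ix_i,\qquad V_i^2=1+x_i^\top\bigl(G_i-(1-\kappa)\lambda G_i^2\bigr)x_i\ge1.$$

So (7) holds conditionally on $X$, with uniform errors and bounded main terms.

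The matrices $G_i$ have norm at most $1/\lambda$ and are independent of $x_i$. Replacing $G_i$ by $G$ changes the matrices in these quadratic forms by terms of bounded rank and norm. Concentration on the sphere and a union bound give, uniformly in $i$,

$$s_i^2=1+c\,\xi_i^2+o_{\mathbb P}(1),\qquad V_i^2=1+c'\xi_i^2+o_{\mathbb P}(1),\tag{11}$$

where

$$c=\frac{\operatorname{tr}(\Sigma G)}p,\qquad c'=\frac{\operatorname{tr}\bigl(\Sigma(G-(1-\kappa)\lambda G^2)\bigr)}p,\qquad0\le c'\le c.$$

**(a)** Inverting the $2\times2$ matrix in (4), whose determinant is at least one, gives $|M_{ij}|\le|x_i^\top G_{ij}x_j|$. Concentration in $v_i$ then yields

$$\mathbb E\max_{i\ne j}|M_{ij}|=O\bigl(\sqrt{\log n/n}\bigr).$$

By (4), $\|M_{AA}^{-1}\|$ is bounded, so $|r_{ij}|\le c_2\zeta$. Since $\mathbb E[\zeta\mid X]=O(\sqrt{\log n})$, formula (1) gives

$$\mathbb E\max_{i\ne j}|x_j^\top\hat\theta_{/ij}-\mu_j|=O(\log n/\sqrt n).$$

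Step 3 of S.4 now proves (a).

**(b)** The functional $Q$ is monotone and positively homogeneous. The errors in (11) therefore change the main terms of (7) by a bounded quantity that is $o_{\mathbb P}(1)$. So it suffices to prove

$$Q(V)\le Q(V/S^2)\,\mathbb ES^2\tag{12}$$

whenever $S^2=1+c\,\xi^2$ and $V^2=1+c'\xi^2$, with $\xi$ a bounded random variable and $0\le c'\le c$ constants.

Put $q=Q(V)$ and $W=S^2/\mathbb ES^2$. For $u\in[0,1]$ define

$$\phi(u)=\mathbb E\,\bar F\bigl(q(1-u+uW)/V\bigr).$$

Since $\bar F$ is convex on $[0,\infty)$, so is $\phi$. We have $\phi(0)=\alpha$, and (12) is equivalent to $\phi(1)\ge\alpha$.

If $c'=0$, then $V=1$, and Jensen's inequality gives $\phi(1)\ge\alpha$. Otherwise $V^2=(1-c'/c)+(c'/c)S^2$. Hence $V^2/\mathbb EV^2=1-u_0+u_0W$ for some $u_0\in(0,1]$. Theorem 4, applied to $V$, gives $q/\mathbb EV^2\le Q(1/V)$. Therefore

$$\phi(u_0)=\mathbb E\bar F\bigl(qV/\mathbb EV^2\bigr)\ge\alpha=\phi(0).$$

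Convexity yields $\phi(1)\ge\alpha$.

**(c)** Given $S$, take $p=N$, $\Sigma=I$, $\lambda=\mathbb ES^{-2}$ and $\tau^2=1/\lambda$. Let $\xi_i^2$ have the law of $S^2-1$. Then $V_i=s_i$.

Since $X$ is square, $\operatorname{tr}M=\lambda\operatorname{tr}G=\lambda Nc$. By (11),

$$\lambda c-\frac1N\sum_{i=1}^N\frac1{1+c\,\xi_i^2}=o_{\mathbb P}(1).$$

As a function of $c\ge0$, the left side has slope at least $\lambda$. At $c=1$ it is $o_{\mathbb P}(1)$ by the law of large numbers. Hence $c\to1$ in probability.

By (11), the empirical law of the $s_i$ converges weakly, in probability, to the law of $S$. The expressions in Theorem 3 are bounded and weakly continuous on laws supported in $[1,\sqrt B]$. So the expected lengths converge to their values at $S$. ∎
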